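\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ms}{\widetilde m_n}

\title{The Number of Regimes Fitted by Unpenalized Least Squares in Smooth Transition Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many regimes least squares uses, with no penalty and no upper bound on the order, in a logistic smooth transition regression whose slopes are bounded and whose loadings share a fixed budget. Suppose the model is correct, the true loadings do not exhaust the budget, the thresholds are unrestricted, and there are at least two regressors. Then the answer is $(\kappa+o_P(1))\log n$, where $\kappa$ is an explicit ratio of elliptic integrals that depends only on the maximal slope and the range of the transition variable. The fitted thresholds have an explicit limiting distribution, and the total overfit obeys a Wilks-type theorem. If instead the coefficient function cannot be approximated within the model, the number of fitted regimes stays bounded. The errors are martingale differences and the regressors may be lagged responses. For thresholds confined to a compact interval we prove a lower bound of order $\log n$, and an upper bound of the same order under Gaussian errors and exogenous covariates.
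\end{abstract}

\noindent Key words and phrases: Model order selection; Smooth transition regression; Self-regularization; Martingale differences; Elliptic functions; Wilks phenomenon.

\section{Introduction}
An order selection rule adds a penalty to the residual sum of squares $\RSS_m$ of the best model with $m$ regimes, and minimizes over $m\le\bar m_n$. \citet{mendes} studies such rules for non-identified regressions with dependent data, among them the smooth transition model of \citet{luukkonen}, and treats BIC for $\bar m_n=o(\log n)$. To keep the classes uniformly bounded, he restricts the sum of the norms of the loadings by a constant that does not depend on $m$. This budget has a side effect. It makes the union of the classes convex, and $\RSS_m$ becomes exactly constant from some order on. We call this the \emph{saturation order}. It is the order selected at zero penalty, and the largest that any penalty can select. How large is it, and what does the saturated fit look like?

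The theory of tests under loss of identifiability \citep{dacunha,liushao} compares fixed orders. The theory of minimal penalties \citep{gassiat} allows unbounded orders, but uses a penalty that keeps the selected order finite. Neither describes the point at which the fit stops improving.

The closest work concerns maximum likelihood over mixing distributions. Starting from the optimality conditions of \citet{lindsay}, \citet{pw} count zeros of an analytic function and show that the estimate of a Gaussian mixture with subgaussian mixing law has $O(\log n)$ atoms. They call this self-regularization, and observe that it caps every selection criterion. Their constants are not sharp, and their lower bound comes from the bias in approximating a truth of infinite order. \citet{hsw} treat all dimensions and identify cases with boundedly many atoms. \citet{zv} show that, for Gaussian and Poisson mixtures on a bounded parameter set, the likelihood ratio is tight exactly when the truth has finite order. A sharp count is classical for the Grenander estimator \citep{groeneboom}, which has an explicit form.

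Our problem is one of least squares over signed, vector-valued measures. In the scalar case, \citet{duval} prove exact support recovery when the regularization dominates the noise, and \citet{poon} compute degrees of freedom given the solution. These results do not count the spurious terms produced by a budget that is fixed and too generous.

This note obtains that count with its exact constant, together with the limiting location of the spurious regimes and the amount of noise they absorb. The conclusion is the reverse of what mixtures suggest. A truth of finite order, even a linear one, produces $\kappa\log n$ regimes, while a truth outside the closure of the model produces boundedly many. The proof diagonalizes the logistic kernel in elliptic coordinates. It then shows that noise forces two analytic functions, one built from the residuals and one from the estimation error, to grow as fast as they possibly can. The zeros of the first bound the number of regimes from above, and the poles of the second bound it from below.

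Section~\ref{main} gives the results. Section~\ref{example} discusses designs and the compact threshold set used by \citet{mendes}, and Section~\ref{discussion} lists what remains open. The theorems are proved in Section~\ref{s:proof}, and auxiliary results in the appendix.

\section{Main Result}\label{main}
We observe
\[
Y_i=f_0(X_i,S_i)+U_i,\qquad i=1,\dots,n,
\]
where $X_i\in\R^q$ has Euclidean norm $|X_i|\le\bar x$, and $S_i$ lies in a compact interval $\cS$ with length $L>0$ and midpoint $s_c$. Triangular arrays are allowed. With $G(s;\lambda,\tau)=(1+e^{-\lambda(s-\tau)})^{-1}$, the class with $m$ regimes is
\[
\F_m=\Big\{x'\Big(\phi_0+\sum_{j=1}^{m-1}\phi_jG(s;\lambda_j,\tau_j)\Big):\
\sum_{j=0}^{m-1}|\phi_j|\le\bar\Phi,\ \lambda_j\in[0,\bar\lambda],\ \tau_j\in\cT\Big\},
\]
where $\bar\Phi,\bar\lambda>0$ are fixed. We refer to the bracket as the coefficient function. In this section $\cT=\R$.

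Inner products are not normalized: $\langle f,g\rangle=\sum_{i\le n}f(X_i,S_i)g(X_i,S_i)$ and $\|f\|^2=\langle f,f\rangle$. Put $\RSS_m=\inf_{f\in\F_m}\|Y-f\|^2$ and $\RSS_\infty=\inf_m\RSS_m$. The last infimum is attained (Section~\ref{s:proof}).

\begin{definition}
The \emph{saturation order} $\ms$ is the least $m$ for which some $\widehat f\in\F_m$ attains $\RSS_\infty$. Any such $\widehat f\in\F_{\ms}$ is a \emph{saturated fit}. The \emph{total overfit} is $D_n=\|U\|^2-\RSS_\infty$.
\end{definition}

\begin{assumption}[Errors]\label{a:err}
For some filtration $(\Z_i)$, the pair $(X_i,S_i)$ is $\Z_{i-1}$-measurable, $U_i$ is $\Z_i$-measurable, and
$\E[U_i|\Z_{i-1}]=0$, $\E[U_i^2|\Z_{i-1}]=\sigma^2>0$, $\E[|U_i|^3|\Z_{i-1}]\le C$.
\end{assumption}

\begin{assumption}[Design]\label{a:des}
There is a nonrandom, integrable matrix function $M$ on $\cS$, with $M(s)\succeq cI$ for some $c>0$, such that for every $K$
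\[
\sup_{s\in\cS}\Big|\frac1n\sum_{i=1}^nX_iX_i'1\{S_i\le s\}-\int_{\min\cS}^sM(v)\,dv\Big|=o_P\big((\log n)^{-K}\big).
\]
\end{assumption}

\begin{assumption}[Slack budget]\label{a:slack}
$f_0\in\F_{m_0}$ for some $m_0$, with parameters $(\phi_j^0,\lambda_j^0,\tau_j^0)$ such that $\sum_j|\phi_j^0|<\bar\Phi$.
\end{assumption}

The strict inequality is also assumed by \citet{mendes}. Call a true transition \emph{slow} if $0<\lambda_j^0<\bar\lambda$, and let $q_0$ be the dimension of the span of the loadings of the slow transitions. Thus $q_0\le m_0-1$. With $\mathsf K(k)=\int_0^{\pi/2}(1-k^2\sin^2v)^{-1/2}dv$, define
\[
\kappa=\frac{\mathsf K(\sqrt{1-k^2})}{2\pi\,\mathsf K(k)},\qquad k=e^{-\bar\lambda L/2}.
\]

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:err}--\ref{a:slack} there is a constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] With probability tending to one, every saturated fit exhausts the budget and has all slopes equal to $\bar\lambda$, and
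\[
\tfrac12\kappa\log n-C\log\log n\le\ms\le\kappa\log n+C\log\log n .
\]
\item[(b)] If $q\ge2$ or $q_0=0$, then $\ms/\log n\to\kappa$ in probability. Moreover, the empirical distribution of the fitted thresholds converges weakly, in probability, to the law with density proportional to
\[
\big\{\cosh\bar\lambda(\tau-s_c)+\cosh(\bar\lambda L/2)\big\}^{-1/2},\qquad\tau\in\R .
\]
\item[(c)] If $q_0<q$, in particular if $m_0\le q$, then $\Pr(|\ms-\kappa\log n|\le C\log\log n)\to1$.
\item[(d)] $\|\widehat f-f_0\|^2/\log n\to q\kappa\sigma^2$ in probability, and
\[
\frac{D_n/\sigma^2-q\kappa\log n}{\sqrt{2q\kappa\log n}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

The limits in (b) involve neither $q$, $f_0$, $\bar\Phi$ nor $\sigma^2$, and involve the design only through $\cS$. In particular the thresholds do not follow the density of $S_i$. Comparing (b) with (d), a spurious regime carries $q+2$ parameters but absorbs on average $q$ degrees of freedom.

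\begin{theorem}\label{t:mis}
Let Assumptions~\ref{a:err} and \ref{a:des} hold, and let $f_0(x,s)=x'\beta(s)$, where $\beta$ has bounded variation and is not an $L^2(\cS)$ limit of coefficient functions from $\bigcup_m\F_m$. Then $\Pr(\ms\le C)\to1$ for some constant $C$.
\end{theorem}

Theorem~\ref{t:mis} covers an abrupt change of regime inside $\cS$, a transition steeper than $\bar\lambda$, and a budget too small to approximate the truth.

\begin{corollary}[Selection and testing]
Let Assumptions~\ref{a:err}--\ref{a:slack} hold and $\varepsilon>0$. With probability tending to one, for all penalties that are nondecreasing in $m$, the least minimizer of $\RSS_m+\mathrm{pen}_n(m)$ over all $m\ge1$ is at most $(\kappa+\varepsilon)\log n$. In case (b), $\kappa$ cannot be lowered. If $m_0=1$, the limit law in (d) holds with the linearity statistic $\RSS_1-\RSS_\infty$ in place of $D_n$.
\end{corollary}

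Indeed, that minimizer is at most $\ms$, with equality at zero penalty, and $\|U\|^2-\RSS_1=O_P(1)$ when $m_0=1$. The last statement is a Wilks phenomenon in the sense of \citet{fan}: against an unrestricted number of regimes, the null limit is explicit despite the unidentified slopes and thresholds.

\section{Example}\label{example}
\subsection{Stationary and time-varying designs}
\begin{proposition}
Assumption~\ref{a:des} holds in each of the following cases.
\begin{enumerate}
\item $(X_i,S_i)$ is stationary and strongly mixing with summable coefficients, $S_i$ has a density $p_S$, and $M(s)=p_S(s)\E[X_iX_i'|S_i=s]\succeq cI$ on $\cS$.
\item $X_i$ is stationary and strongly mixing with summable coefficients, $M=\E X_iX_i'$ is nonsingular, $\cS=[0,1]$ and $S_i=i/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
At each $s$ the difference in Assumption~\ref{a:des} has second moment $O(1/n)$, uniformly in $s$. Its maximum over $\lceil n^{1/4}\rceil$ equally spaced quantiles of the measure $\operatorname{tr}M(s)\,ds$ is therefore $O_P(n^{-3/8})$. Both terms are nondecreasing in $s$ in the semidefinite order, so the supremum is $O_P(n^{-1/4})$.
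\end{proof}

In both cases $X_i$ may contain lags of a bounded response. The expansion of the elliptic nome gives
\[
\kappa=\frac{\bar\lambda L+\log16}{2\pi^2}+O(e^{-\bar\lambda L})\qquad(\bar\lambda L\to\infty).
\]
For instance, a time-varying parameter model with $\bar\lambda=20$ has $\kappa\approx1.15$.

\subsection{Thresholds in a compact set}
\citet{mendes} takes $\cT$ compact. A slow transition is then no longer an average of admissible steep ones, and we obtain the order of growth only.

\begin{proposition}\label{p:compact}
Let $\cT$ be compact with nonempty interior, and let Assumptions~\ref{a:err}--\ref{a:slack} hold for the corresponding classes. Then $\Pr(\ms\ge c\log n)\to1$ for some $c>0$. If the errors are also i.i.d.\ normal and independent of the covariates, then $\E\ms\le q\kappa\log n+C$.
\end{proposition}

A search over $\bar m_n=o(\log n)$ orders thus always stops short of saturation. In the Gaussian case, any search with $\bar m_n/\log n\to\infty$ is asymptotically the same as an unrestricted one.

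\section{Discussion}\label{discussion}
Two constants are left undetermined. For $q=1$ with a slow true transition, Theorem~\ref{t:main} locates $\ms$ only within a factor of two. The proof of (b) needs a direction in $\R^q$, varying with the threshold, along which the slow transitions cannot be seen, and there is none when $q=1$. For compact $\cT$ we have no sharp constant, and our logarithmic upper bound needs Gaussian errors and exogenous covariates.

Assumption~\ref{a:des} excludes self-exciting models in which $X_i$ contains both an intercept and $S_i$, since $M(s)$ is then singular. Convergence is in probability and on a logarithmic scale, so the normal limit should not be used for critical values without further study. Finally, our constants come from the poles of the logistic function, and we make no claim about other transition functions or about mixtures of experts.

\section{Proof of the main result}\label{s:proof}
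Rescale $s$ so that $\bar\lambda=1$, and put
\[
\ell=\frac1{2\kappa},\qquad N=\kappa\log n,\qquad\Delta=\log\log n,\qquad\text{so that }e^{N\ell}=\sqrt n .
\]
The positive constants $c,C$ are nonrandom and may change between occurrences, and $\Lambda$ stands for $(\log n)^C$. Asymptotic bounds on random quantities are understood to hold with probability tending to one. A prime denotes transposition without conjugation. Zeros and poles are counted with multiplicity.

We use three classical facts. First, if $F\not\equiv0$ is meromorphic and $\psi$ is $C^2$ with compact support in its domain, then \citep[Section 3.7]{ransford}
\begin{equation}\label{e:pl}
\sum_{\text{zeros}}\psi-\sum_{\text{poles}}\psi=\frac1{2\pi}\iint\log|F|\,\nabla^2\psi .
\end{equation}

Second, the logistic law is self-decomposable \citep{steutel}. Write $G_\tau=G(\cdot\,;1,\tau)$, $G_{-\infty}=1$ and $G_\infty=0$. For $0<\lambda<1$ we have $G(s;\lambda,\tau)=\int G_v(s)k_\lambda(v-\tau)\,dv$, with the probability density
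\begin{equation}\label{e:sd}
k_\lambda(v)=\frac{\sin\pi\lambda}{2\pi(\cosh\lambda v+\cos\pi\lambda)}
=\frac{G(v+\ii\pi;\lambda,0)-G(v-\ii\pi;\lambda,0)}{2\pi\ii}.
\end{equation}
Indeed, its Fourier transform $\sinh(\pi\xi)/\{\lambda\sinh(\pi\xi/\lambda)\}$ is the ratio of the two logistic characteristic functions. Also $G(\cdot\,;0,\tau)=(G_{-\infty}+G_\infty)/2$. So every coefficient function has the form $B_\mu=\int G_\tau\,\mu(d\tau)$, where $\mu$ is an $\R^q$-valued measure on $[-\infty,\infty]$ with total variation $\|\mu\|\le\sum_j|\phi_j|$. The measure $\mu_0$ of $f_0$ consists of finitely many atoms and the density
\[
h(\tau)=\sum_{j\text{ slow}}\phi_j^0\,k_{\lambda_j^0}(\tau-\tau_j^0).
\]
On the sample, both $\bigcup_m\F_m$ and $\{x'B_\mu:\|\mu\|\le\bar\Phi\}$ coincide with the convex hull of the compact set $\{x'\phi\,G_\tau:|\phi|\le\bar\Phi,\ \tau\in[-\infty,\infty]\}\subset\R^n$. Hence $\RSS_\infty$ is attained, and $\widehat f=x'B_{\widehat\mu}$ is the projection of $Y$ onto this hull.

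Third, we use the Weierstrass function $\wp$ with periods $2\pi$ and $2\ii\ell$ \citep[Sections 23.5--23.6]{nist}. Put
\[
t(\alpha)=\wp(\alpha)-\wp(\pi),\qquad u(\theta)=-t(\theta+\ii\ell),\qquad u_-=u(\pi),\quad u_+=u(0).
\]
Both functions are even and elliptic of order two, $0<u_-<u_+$, and the derivative of $t$ satisfies $\dot t^2=4t(t+u_-)(t+u_+)$. The relation $\ell/\pi=\mathsf K(k)/\mathsf K(\sqrt{1-k^2})$ is equivalent to $u_-/u_+=k^2=e^{-L}$, so after a translation $\cS=[\log u_-,\log u_+]$. The function $t$ is real exactly on the lines $\operatorname{Re}\alpha\in\pi\mathbb Z$ and $\im\alpha\in\ell\mathbb Z$. It lies in $[0,\infty]$ exactly when $\im\alpha\in2\ell\mathbb Z$, and in $[-u_+,-u_-]$ exactly when $\im\alpha\in\ell+2\ell\mathbb Z$. With principal logarithms, it follows that:
\begin{itemize}
\item $s(\theta)=\log u(\theta)$ is holomorphic on $|\im\theta|<\ell$, and maps $[0,\pi]$ onto $\cS$ with $|\dot s(\theta)|\ge c\sin\theta$;
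\item $\tau(\alpha)=\log t(\alpha)$ is holomorphic on $\mathcal R=\{0<\operatorname{Re}\alpha<\pi,\ |\im\alpha|<\ell\}$, and maps $(0,\pi)$ decreasingly onto $\R$;
\item on the lower half of $\mathcal R$ we have $\im t>0$, and hence
\begin{equation}\label{e:glue}
s(\alpha+\ii\ell)=\tau(\alpha)-\ii\pi .
\end{equation}
\end{itemize}
As a function of $\cos\theta$, $s$ is the conformal map from an ellipse to a strip used for quadrature by \citet{hale}.

Write $S_i=s(\theta_i)$ with $\theta_i\in[0,\pi]$. Let $W_J$ be the space of functions $g_v=\sum_{0\le j<J}x'v_j\cos j\theta$, $v\in\R^{qJ}$. For a linear space $W$, let $Q(W)$ be the squared norm of the projection of $U$ onto $W$ in the sample inner product. The next four propositions are proved in the appendix.

\begin{proposition}[Diagonalization]\label{p:ker}
For real $\theta$ and $|\im\alpha|<\ell$,
\begin{equation}\label{e:ker}
\frac{u(\theta)}{u(\theta)+t(\alpha)}=w_0(\alpha)+w(\alpha)\sum_{j\ge1}\frac{\sin j\alpha\,\cos j\theta}{\sinh j\ell},
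\end{equation}
where $w_0$ and $w=-2t/\dot t$ are holomorphic and $2\pi$-periodic, and $w$ vanishes only on $\pi\mathbb Z$. The $j$th cosine coefficient of $B_\mu(s(\theta))$ has norm at most $C\|\mu\|e^{-j\ell}$. Conversely, $\cos j\theta=B_{\nu_j}(s(\theta))$ for a real measure with $\|\nu_j\|\le C(j+1)e^{j\ell}$.
\end{proposition}

The left side of \eqref{e:ker} is $G_{\tau(\alpha)}(s(\theta))$. With residuals $r=Y-\widehat f$, define
\[
\Psi(\alpha)=\sum_i\frac{r_iX_i\,u(\theta_i)}{u(\theta_i)+t(\alpha)},\qquad
\rho=\max_{\alpha\in\R}|\Psi(\alpha)|,\qquad R_j=\sum_ir_iX_i\cos j\theta_i .
\]
Proposition~\ref{p:ker} gives
\begin{equation}\label{e:psi}
\Psi(\alpha)=w_0(\alpha)R_0+w(\alpha)\sum_{j\ge1}\frac{R_j\sin j\alpha}{\sinh j\ell},\qquad|R_j|\le C\rho(j+1)e^{j\ell}.
\end{equation}

\begin{proposition}[Optimality]\label{p:kkt}
We have $\langle r,\widehat f\rangle=\bar\Phi\rho$. If $\rho>0$, then $\widehat f$ exhausts the budget, its slopes equal $1$, and its thresholds are distinct. In that case $F_0=\Psi'\Psi-\rho^2$ satisfies $F_0(0)=-\rho^2$ and has at least $4(\ms-1)$ real zeros modulo $2\pi$.
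\end{proposition}

\begin{proposition}[Projections of the noise]\label{p:proj}
Let Assumptions~\ref{a:err} and \ref{a:des} hold, and let $J=O(\log n)$.
\begin{enumerate}
\item[(i)] $cn|v|^2/\log n\le\|g_v\|^2\le Cn|v|^2\log n$ for all $g_v\in W_J$.
\item[(ii)] $|\sum_iU_iX_i\cos j\theta_i|\le(j+1)\sqrt n\log n$ for all $j\ge0$.
\item[(iii)] If $\widetilde W\subset W\subset W_J$ are nonrandom subspaces and $d=\dim W-\dim\widetilde W\to\infty$, then $\{Q(W)-Q(\widetilde W)-\sigma^2d\}/(\sigma^2\sqrt{2d})\xrightarrow{d}\mathcal N(0,1)$.
\end{enumerate}
\end{proposition}

The last proposition is a quantitative form of the Jentzsch--Szeg\H{o} principle that extremal growth determines the distribution of zeros; see \citet{blatt}.

\begin{proposition}[Extremal growth]\label{p:pot}
Let $\ell/2\le y_1\le\ell$ and $a,\gamma>0$. Let $F$ be even, $2\pi$-periodic and holomorphic on $|\im z|<y_1$, and put $V=\log|F|-a|\im z|$. Suppose that $V\le\gamma$ everywhere, and $V(z_0)\ge-\gamma$ for some $z_0$ with $\im z_0\in[\ell/8,3\ell/8]$. Then, with $C$ depending only on $\ell$:
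\begin{enumerate}
\item[(i)] $\int_0^{2\pi}|V(x+\ii y)|\,dx\le C\gamma$ for $0<|y|<y_1$;
\item[(ii)] $V(\ii y)\ge-C\gamma$ for some $y\in[\ell/8,3\ell/8]$;
\item[(iii)] modulo $2\pi$, $F$ has at most $2a+C\gamma$ real zeros, and at least $2a-C\gamma$ zeros in $|\im z|<\ell/2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $\widehat g=\widehat f-f_0=x'B(s)$ and $B(s(\theta))=\sum_jb_j\cos j\theta$, so that $|b_j|\le Ce^{-j\ell}$. Let $\widehat g_J\in W_J$ be the truncation of this series. By Proposition~\ref{p:proj}(ii),
\begin{equation}\label{e:tail}
\|\widehat g-\widehat g_J\|\le C\sqrt n\sum_{j\ge J}|b_j|,\qquad
|\langle U,\widehat g-\widehat g_J\rangle|\le\sqrt n\log n\sum_{j\ge J}(j+1)|b_j| .
\end{equation}
Put $A=3/\ell$ and $J_k=\lfloor N+kA\Delta\rfloor$ for $k=-1,1,2$, so that $e^{J_k\ell}\asymp\sqrt n(\log n)^{3k}$. Let $P_k$ be the sample projection onto $W_{J_k}$, and $Q_k=\|P_kU\|^2$.

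\medskip\noindent\emph{Step 1: the total overfit.}
For $J=J_1$ the bounds in \eqref{e:tail} are $O((\log n)^{-3})$ and $O(1/\log n)$. Since $Q_1\le C\log n$,
\begin{equation}\label{e:D}
D_n=2\langle U,\widehat g\rangle-\|\widehat g\|^2=Q_1-\|\widehat g-P_1U\|^2+o(1).
\end{equation}
By Proposition~\ref{p:proj}(i), the coefficients of $P_{-1}U$ are $O(n^{-1/2}\log n)$. By Proposition~\ref{p:ker}, $P_{-1}U$ is then represented by a measure of norm $O(1/\log n)$. The budget is slack, so $f_0+P_{-1}U$ is feasible and $D_n\ge Q_{-1}$. Proposition~\ref{p:proj}(iii) gives $Q_1-Q_{-1}=(2+o_P(1))qA\sigma^2\Delta$. Therefore $|D_n-Q_1|\le C\Delta$ and
\begin{equation}\label{e:close}
\|\widehat g_{J_1}-P_1U\|^2\le3qA\sigma^2\Delta .
\end{equation}
Part (d) follows from the limit law of $Q_1$. Also $\|\widehat g_{J_1}\|^2\le C\log n$, so that
\begin{equation}\label{e:b}
|b_j|\le\Lambda e^{-\ell\max(j,N)}\qquad\text{for all }j\ge0 .
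\end{equation}

\medskip\noindent\emph{Step 2: $\Psi$ has extremal growth.}
We have $\langle r,f_0\rangle\le\|\mu_0\|\rho$, so Proposition~\ref{p:kkt} gives
\[
(\bar\Phi-\|\mu_0\|)\rho\le\langle r,\widehat g\rangle=(D_n-\|\widehat g\|^2)/2\le C\log n .
\]
Thus $\rho\le C\log n$. Since $r=U-\widehat g$, we also have $|R_j|\le C(j+1)\sqrt n\log n$. With \eqref{e:psi}, this yields
\begin{equation}\label{e:R}
|R_j|\le\Lambda(j+1)e^{\ell\min(j,N)},\qquad
|\Psi(\alpha)|\le\Lambda e^{N|\im\alpha|}\quad\text{for }|\im\alpha|\le\ell/2 .
\end{equation}
In the other direction, the fit cannot remove noise at frequencies above $J_1$:
\[
\|P_2r\|\ge\|(P_2-P_1)r\|\ge(Q_2-Q_1)^{1/2}-\|\widehat g-\widehat g_{J_1}\|\ge1 .
\]
Proposition~\ref{p:proj}(i) gives $\|P_2r\|^2\le Cn^{-1}\log n\sum_{j<J_2}|R_j|^2$. Hence $|R_j|\ge\sqrt n/\Lambda$ for some $j<J_2$, and \eqref{e:R} forces $j\ge N-C\Delta$. In particular $\rho>0$. By \eqref{e:psi}, the coefficient of $e^{-\ii j\alpha}$ in $(\Psi-w_0R_0)/w$ has norm at least $1/\Lambda$. Compute this coefficient on the line $\im\alpha=\ell/4$, where $|w|\ge c$ and $|w_0R_0|\le\Lambda$. Since $e^{N\ell/4}=n^{1/8}$, we obtain
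\begin{equation}\label{e:low}
\max_{\im\alpha=\ell/4}|\Psi(\alpha)|\ge e^{N\ell/4}/\Lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the upper bound.}
By \eqref{e:R} and \eqref{e:low}, Proposition~\ref{p:pot} applies to some coordinate of $\Psi$, with $y_1=\ell/2$, $a=N$ and $\gamma=C\Delta$. So $|\Psi(\ii y)|\ge e^{Ny}/\Lambda$ for some $y\in[\ell/8,3\ell/8]$. The vector $\Psi(\ii y)$ is real because $t(\ii y)$ is. There is thus no cancellation in $\Psi'\Psi$ at this point, and $F_0(\ii y)\ge e^{2Ny}/\Lambda$. Now Proposition~\ref{p:pot} applies to $F_0$ with $a=2N$, and Proposition~\ref{p:kkt} gives $4(\ms-1)\le4N+C\Delta$. This proves (a), apart from its lower bound.

\medskip\noindent\emph{Step 4: $B$ has extremal growth in every fixed direction.}
Let $p\not\equiv0$ be a nonrandom, bounded, even, $2\pi$-periodic holomorphic map from $|\im\theta|<\ell$ to $\C^q$. Put $H(\theta)=p(\theta)'B(s(\theta))$. We claim that
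\begin{equation}\label{e:claim}
\text{Proposition~\ref{p:pot} applies to $\sqrt nH$, with $y_1=\ell-1/N$, $a=N$, $\gamma=C\Delta$.}
\end{equation}
The required upper bound follows from \eqref{e:b}, which gives
\begin{equation}\label{e:H}
|H(\theta)|\le\Lambda e^{-N(\ell-y)}/(\ell-y),\qquad y=|\im\theta|<\ell .
\end{equation}

For the lower bound, let $p_1\not\equiv0$ be the real or imaginary part of $p$ on $\R$. It is real analytic, with Fourier coefficients $O(e^{-|j|\ell})$. Let $I$ consist of the $d=\lceil9qA\Delta\rceil$ largest integers not exceeding $N$. Let $T:W_{J_1}\to\R^I$ send $x'v(\theta)$ to the cosine coefficients of $p_1'v$ with indices in $I$. For the inner product $\frac2\pi\int_0^\pi$ on the functions $v$, the adjoint of $T$ sends a unit vector $(\zeta_j)$ to the truncation of $p_1\zeta$ to degrees below $J_1$, where $\zeta=\sum_I\zeta_j\cos j\theta$. Outside a set of measure $1/(2d)$ we have $|p_1|\ge d^{-C}$, and $\zeta^2\le d$ everywhere. So $p_1\zeta$ has norm at least $d^{-C}$, while truncation removes only $O(\sqrt d(\log n)^{-3})$. Thus $T$ is onto, and its singular values are at least $\Delta^{-C}$.

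By Proposition~\ref{p:proj}(iii), the squared sample distance from $P_1U$ to $\ker T$ is $Q_1-Q(\ker T)\ge8qA\sigma^2\Delta$. By \eqref{e:close}, the sample distance from $\widehat g_{J_1}$ to $\ker T$ is at least $1$. Proposition~\ref{p:proj}(i) then gives $|T\widehat g_{J_1}|\ge\Delta^{-C}(n\log n)^{-1/2}$. The omitted tail of $B$ is uniformly $O(n^{-1/2}(\log n)^{-3})$. Hence, for some $j\in I$, the $j$th cosine coefficient of $\sqrt nH$ has modulus at least $1/\log n$. Computing it on the line $\im\theta=\ell/4$ shows that $\sqrt n|H|\ge e^{N\ell/4}/\Lambda$ somewhere on that line. This proves \eqref{e:claim}.

\medskip\noindent\emph{Step 5: constant directions.}
If $q_0<q$, take $p$ constant and orthogonal to the slow loadings. Then $H$ is a nonzero rational function of $u$ of degree at most $\ms+m_0$, so it has at most $2(\ms+m_0)$ zeros in a period rectangle. By \eqref{e:claim} it has at least $2N-C\Delta$. With Step 3, this proves (c).

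Next let $q=1$ and $p=1$. If $h\equiv0$, the same argument applies. Otherwise let $\nu$ be the measure $\widehat\mu-\mu_0$ in the variable $t=e^\tau\in[0,\infty)$, so that $B/u=\int(u+t)^{-1}\nu(dt)$. By \eqref{e:claim}, this function has zeros $u_1,\dots,u_Z\notin(-\infty,0]$, closed under conjugation, with $Z\ge N-C\Delta$. Partial fractions give
\[
\int\frac{P(t)}{\prod_k(u_k+t)}\,\nu(dt)=0\qquad\text{for every polynomial $P$ of degree less than $Z$.}
\]
The denominator is positive. The density $h$ is a ratio of finite sums of real exponentials, so it has finitely many sign changes. Let $P$ be the product of a squared linear factor for each atom of $\nu$ and a linear factor for each sign change. The integral is then nonzero, so $2\ms+C\ge Z$. This is the lower bound in (a) for $q=1$. For $q\ge2$ it follows from (b).

\medskip\noindent\emph{Step 6: a moving direction.}
Under the hypothesis of (b) there is an entire $\eta:\C\to\C^q$, real on $\R$ and bounded on horizontal strips, with $\eta\not\equiv0$ and $\eta'h\equiv0$. If $h_1\equiv0$, take the first unit vector. Otherwise $q\ge2$, and we take
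\[
\eta(\tau)=e^{-\tau^2}\prod_{j\text{ slow}}\{\cosh\lambda_j^0(\tau-\tau_j^0)+\cos\pi\lambda_j^0\}\ \big(h_2(\tau),-h_1(\tau),0,\dots,0\big)' .
\]
Apply Step 4 with $p(\theta)=\eta(s(\theta)+\ii\pi)$. As a finite sum of logistic functions, $B$ is meromorphic in $\C$. Define
\[
F(\alpha)=\eta(\tau(\alpha))'B(\tau(\alpha)-\ii\pi),\qquad\alpha=x+\ii y\in\mathcal R .
\]
By \eqref{e:glue}, $F(\alpha)=H(\alpha+\ii\ell)$ for $y<0$. Transitions of slope $0$ or $1$ have period $2\pi\ii$, so \eqref{e:sd} gives $B(\tau+\ii\pi)-B(\tau-\ii\pi)=-2\pi\ii h(\tau)$. Since $\eta'h\equiv0$, it follows that $F(\bar\alpha)=\overline{F(\alpha)}$. The poles of $F$ are therefore real. They are simple and, with at most $m_0$ exceptions, lie among the points $\widehat\alpha_j$ for which $\tau(\widehat\alpha_j)$ is a fitted threshold. Put $V=\log|F|+N|y|$. By \eqref{e:claim}, \eqref{e:H} and symmetry,
\begin{equation}\label{e:V}
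\int_0^\pi|V|\,dx\le C\Delta\quad\text{for }1/N<|y|<\ell,\qquad V\le C\Delta+\log(1/|y|)\quad\text{for }y\ne0 .
\end{equation}

Let $\varphi$ be $C^2$, with $0\le\varphi\le1$, positive exactly on an open interval whose closure lies in $(0,\pi)$, and convex near the ends of that interval. Then $\ddot\varphi\ge-K^2\varphi$ for some $K$. Let $\chi\ge0$ be smooth, supported in $(-\ell/2,\ell/2)$, and equal to $\cosh Ky$ near $0$. The function $\psi=\varphi(x)\chi(y)$ satisfies $\nabla^2\psi\ge0$ on $|y|\le1/N$. The one-sided bound in \eqref{e:V} is thus enough there, and $\iint V\nabla^2\psi\le C\Delta$. Also $\iint|y|\nabla^2\psi=2\int\varphi$. Dropping the zeros in \eqref{e:pl}, we obtain
\[
\sum_j\varphi(\widehat\alpha_j)\ge\frac N\pi\int_0^\pi\varphi-C\Delta ,
\]
with $C$ depending on $\varphi$. Every interval of length $l$ in $(0,\pi)$ therefore contains at least $N(l/\pi-o_P(1))$ of the $\widehat\alpha_j$. By Step 3 there are at most $N+C\Delta$ in all. Hence $\ms/N\to1$, and the $\widehat\alpha_j$ are asymptotically uniform on $(0,\pi)$. The image of the uniform law under $\tau(\cdot)$ has density $w/(2\pi)$, and
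\[
w^{-2}=\frac{(t+u_-)(t+u_+)}{t}=2\sqrt{u_-u_+}\,\{\cosh(\tau-s_c)+\cosh(L/2)\}.
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mis}]
For $\|\mu\|\le\bar\Phi$, the function $B_\mu$ is a uniform limit of coefficient functions. So $M(\beta-B_\mu)$ is a nonzero element of $L^1(\cS)$, and the vectors $\Gamma_j(\mu)=\int_{\cS}\cos(j\theta)M(\beta-B_\mu)\,ds$ do not all vanish. By weak compactness there are $J$ and $c$ such that $\max_{j<J}|\Gamma_j(\mu)|\ge c$ for all these $\mu$.

The functions $\beta-B_\mu$ have uniformly bounded variation. Assumption~\ref{a:des}, integration by parts and Proposition~\ref{p:proj}(ii) give $R_j/n=\Gamma_j(\widehat\mu)+o_P(1)$ for $j<J$. Hence $\rho\ge cn$ by \eqref{e:psi}. On $|\im\alpha|\le\ell/2$ we have $|\Psi|\le C\sum_i|r_i|\le Cn$. So $F_0/\rho^2$ is bounded by a constant on this strip and equals $-1$ at the origin. By the theorems of Montel and Hurwitz, such functions have a bounded number of zeros in $[-\pi,\pi]$. Proposition~\ref{p:kkt} completes the proof.
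\end{proof}

\appendix
\section{Proof of the auxiliary results}

\begin{proof}[Proof of Proposition~\ref{p:ker}]
In the strip and modulo $2\pi$, $t$ has a double pole at $0$ and a double zero at $\pi$, and $\dot t$ vanishes only at $\pi$. So $w$ is holomorphic, its zeros are simple and lie on $\pi\mathbb Z$, and $w\ge c\sin\alpha$ on $(0,\pi)$.

Fix $\alpha\in(0,\pi)$. The left side of \eqref{e:ker} equals $1+t(\alpha)/\{t(\theta+\ii\ell)-t(\alpha)\}$. It is even and elliptic in $\theta$, with simple poles at $\pm\alpha+\ii\ell$ and residues $\mp w(\alpha)/2$. Let $I_j$ be its integral against $e^{\ii j\theta}$ over $[-\pi,\pi]$. Integration around the rectangle of height $2\ell$ gives
\[
(1-e^{-2j\ell})I_j=2\pi w(\alpha)e^{-j\ell}\sin j\alpha .
\]
This proves \eqref{e:ker}, with $w_0=I_0/(2\pi)$. The formula extends to the strip because each $I_j$ is holomorphic there.

The coefficient bound follows by integrating against $\mu$. For the converse, let $\nu_0$ be the unit mass at $-\infty$. For $j\ge1$, integrate \eqref{e:ker} over $(0,\pi)$ against $2\sinh(j\ell)\sin(j\alpha)\,d\alpha/(\pi w(\alpha))$. This measure has norm at most $Cje^{j\ell}$, since $|\sin j\alpha|\le j\sin\alpha$. The result is $\cos j\theta$ plus a constant of at most the same order, which an atom at $-\infty$ removes.
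\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:kkt}]
Regard $\Psi$ as a function of $\tau\in[-\infty,\infty]$. The projection $\widehat f$ maximizes $\langle r,x'B_\mu\rangle=\int\Psi'd\mu$ over $\|\mu\|\le\bar\Phi$. Hence
\[
\bar\Phi\rho=\langle r,\widehat f\rangle=\sum_j\widehat\phi_j'\int\Psi\,d\pi_j\le\rho\sum_j|\widehat\phi_j| ,
\]
where $\pi_j$ is the probability measure representing the $j$th term. By minimality of $\ms$, $\widehat\phi_j\ne0$ for $j\ge1$.

If $\rho>0$, equality forces $\sum_j|\widehat\phi_j|=\bar\Phi$, and each $\pi_j$, $j\ge1$, is carried by $\{F_0=0\}$. Now $F_0$ is a rational function of $t$ and equals $-\rho^2$ at $t=\infty$, that is, at $\alpha=0$. Its zero set is therefore finite and omits $\tau=\infty$. This rules out slopes below $1$, and minimality makes the thresholds distinct. Since $F_0\le0$ for real $\alpha$, each threshold $\tau(\alpha)$ gives zeros of order at least two at both $\alpha$ and $-\alpha$.
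\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:proj}]
Let $z_i=(X_i\cos j\theta_i)_{j<J}$, and let $\Gamma$ have blocks $\int_{\cS}\cos(j\theta)\cos(k\theta)M\,ds$. The polynomial $v(\theta)=\sum_{j<J}v_j\cos j\theta$ satisfies $|v(\theta)|^2\le J|v|^2$. So at least half of $\int_0^\pi|v(\theta)|^2d\theta$ comes from the set where $\sin\theta\ge c/J$, and $cJ^{-1}I\preceq\Gamma\preceq CJI$. Products of two of these cosines have variation $O(J)$. Integration by parts in Assumption~\ref{a:des} gives $n^{-1}\sum_iz_iz_i'-\Gamma=o_P((\log n)^{-K})$ for every $K$. This proves (i). Part (ii) follows from Chebyshev's inequality and a union bound, as each sum has second moment $O(n)$.

For (iii), we use Lindeberg's method with a completed variance, in the manner of \citet{bolthausen}. Put $\epsilon=(\log n)^{-4}$ and $\zeta_i=\{(1+\epsilon)n\Gamma\}^{-1/2}z_i$. Then $|\zeta_i|\le\Lambda n^{-1/2}$ surely, and $(1-2\epsilon)I\preceq\sum_i\zeta_i\zeta_i'\preceq I$ with probability tending to one. Replace $\zeta_i$ by $0$ from the first index at which the partial sum would fail to be $\preceq I$. This preserves predictability. Let
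\[
\xi_i=\sum_{k\le i}U_k\zeta_k,\qquad\Sigma_i=I-\sum_{k\le i}\zeta_k\zeta_k' .
\]
We have $\E|\xi_n|^2\le\sigma^2qJ$. Hence $Q(W)-Q(\widetilde W)=|\Pi\xi_n|^2+o_P(1)$, where $\Pi$ is a nonrandom Euclidean projection of rank $d$.

Let $Z$ and $Z_0$ be a standard normal vector and scalar, independent of each other and of the data. Put $\omega_i=\xi_i+\sigma\Sigma_i^{1/2}Z$. Given $\Z_{i-1}$, the laws of $\omega_i$ and $\omega_{i-1}$ are obtained by adding $U_i\zeta_i$ and $\sigma Z_0\zeta_i$, respectively, to $\xi_{i-1}+\sigma\Sigma_i^{1/2}Z$. The first two conditional moments of these increments agree. Taylor's formula and summation over $i$ give
\[
|\E\psi(\omega_n)-\E\psi(\sigma Z)|\le\Lambda n^{-1/2}\|D^3\psi\|_\infty .
\]
Take $\psi(z)=\psi_0\big((|\Pi z|^2-\sigma^2d)/(\sigma^2\sqrt{2d})\big)$ with $\psi_0\in C_c^\infty(\R)$. Then $\|D^3\psi\|_\infty\le C$ in operator norm, so $|\Pi\omega_n|^2$ has the same normal limit as $\sigma^2\chi_d^2$. Finally, $|\Pi\omega_n|^2-|\Pi\xi_n|^2=O_P(\sqrt\epsilon\log n)=o_P(1)$.
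\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pot}]
The function $v=\gamma-V$ is nonnegative and superharmonic on $0<\im z<y_1$, and $v(z_0)\le2\gamma$. Consider the cylinder $\{0<\im z<\ell/2\}/2\pi\mathbb Z$, which is conformally an annulus, and its Green function $g$. Let $K$ be the band $\ell/8\le\im z\le3\ell/8$. Let $E\subset K$ be either the circle $\im z=\ell/4$ or the segment $[\ii\ell/8,3\ii\ell/8]$. Then
\[
\int_Eg(z,\zeta)\,|dz|\le Cg(z_0,\zeta)\qquad\text{for all }\zeta .
\]
For $\zeta\in K$ this holds because the left side is bounded and $g$ is bounded below on $K\times K$. The maximum principle extends it to all $\zeta$. By the Riesz decomposition \citep[Section 4.5]{ransford}, $v$ is a Green potential plus a nonnegative harmonic function. The display and Harnack's inequality give $\int_Ev\,|dz|\le Cv(z_0)\le C\gamma$.

The segment yields (ii). The mean of $v$ over $\im z=y$ is a nonnegative concave function of $y\in(0,y_1)$, so it is at most four times its value at $\ell/4$. With evenness, the circle yields (i). For (iii), fix a smooth $0\le\chi\le1$ supported in $(-\ell/2,\ell/2)$ with $\chi(0)=1$. By \eqref{e:pl} on $\C/2\pi\mathbb Z$ and (i), the sum of $\chi(\im z)$ over the zeros is $2a+O(\gamma)$. Both counts follow.
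\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:compact}]
Here $\widehat g=x'B$, $b_j$ and $D_n$ refer to the restricted classes. These lie inside the unrestricted ones, and their union is convex and contains $f_0$. Hence $|b_j|\le Ce^{-j\ell}$ and $\|\widehat g\|^2\le D_n\le C\log n$, and \eqref{e:tail} and \eqref{e:b} remain valid.

\medskip\noindent\emph{The overfit is at least $c\log n$.}
We first show that, for $j<J$, $\cos j\theta$ is within $e^{-J}$ on $\cS$ of a combination of the $G_\tau$, $\tau\in\cT$, whose weights have total size at most $e^{CJ}$. Fix $t_0$ with $\log t_0$ interior to $\cT$, and let $z=1/(u+t_0)$. Take a Bernstein ellipse with parameter $e^{2c_1}$ around the image of $[u_-,u_+]$, so small that the closed region it bounds has a compact preimage $\Omega_0\subset\C\setminus(-\infty,0]$. Let $t_k=t_0+k\delta_0/K$ for $k=1,\dots,K$, and
\[
\omega(u)=\frac{\prod_k(u+t_k)}{u(u+t_0)^{K-1}} .
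\]
For a small fixed $\delta_0$ we have $\log t_k\in\cT$, $|\omega|\le Ce^{c_1K}$ on $\Omega_0$, and $\omega\ge1$ on $[u_-,u_+]$. As a function of $u$, $B_{\nu_j}$ is holomorphic and bounded by $e^{CJ}$ on $\Omega_0$.

Bernstein's theorem approximates a function bounded by $1$ inside the ellipse within $Ce^{-2c_1K}$ on the interval, by a polynomial of degree less than $K$ \citep[Theorem 8.2]{trefethen}. Take $K$ to be a large multiple of $J$. We get such a polynomial $P$ with $|B_{\nu_j}-P(z)/\omega|\le e^{-J}$ on $[u_-,u_+]$. Now $P(z)/\omega=u\widetilde P(u)/\prod_k(u+t_k)$, where $\widetilde P$ has degree less than $K$. It is bounded by $e^{CK}$ on $[u_-,u_+]$, and hence, with a larger $C$, at each $-t_k$. Also
\[
\prod_{l\ne k}|t_l-t_k|=(\delta_0/K)^{K-1}(k-1)!\,(K-k)!\ge e^{-CK}.
\]
Partial fractions give the required combination of the functions $u/(u+t_k)$.

Let $J=\lfloor c\log n\rfloor$, with $c$ so small that the weights are at most $n^{1/4}$. The projection of $U$ onto $W_J$ has coefficients at most $\Lambda n^{-1/2}$. Replace each of its cosines by the approximation above, and call the result $g$. Its total weight tends to zero, so $f_0+g$ is feasible. The approximation errors $\varepsilon_j$ are nonrandom, so $\E|\sum_iU_iX_i\varepsilon_j(S_i)|^2\le Cne^{-2J}$. Consequently, for some $c_2>0$,
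\begin{equation}\label{e:c2}
D_n\ge2\langle U,g\rangle-\|g\|^2=Q(W_J)+o_P(1)\ge c_2\log n .
\end{equation}

\medskip\noindent\emph{Few regimes cannot produce this overfit.}
Suppose that $\ms+m_0\le\epsilon\log n$. Let $\Omega=s(\{|\im\theta|\le\ell/2\})$, a compact subset of $|\im s|<\pi$, and take $R$ large. Let $P$ be the monic polynomial whose zeros are the poles in $|s|\le R+1$ of the logistic terms of $B$, listed term by term. Each term has at most $C_R$ such poles, all with $|\im s|\ge\pi$. On $|s|\le R$, a logistic function with slope at most $\pi/(2R)$ is bounded by $1$. One with a larger slope is bounded by $C_R/\min(1,\text{distance to its poles})$. Therefore
\[
|P|,\ |PB|\le n^{C_R\epsilon}\ \text{ on }|s|\le R,\qquad|P|\ge n^{-C_R\epsilon}\ \text{ on }\Omega .
\]
By \eqref{e:b}, $|B|\le\Lambda n^{-1/2}$ on $\cS$. Apply the maximum principle to $\log|PB|$ on $\{|s|<R\}\setminus\cS$. The harmonic measure of the outer circle tends to zero uniformly on $\Omega$ as $R\to\infty$. Given $\delta>0$, we can thus choose $R$, and then $\epsilon$, so that $|B|\le n^{\delta-1/2}$ on $\Omega$. It follows that $|b_j|\le2n^{\delta-1/2}e^{-j\ell/2}$.

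For $J=\lceil4\delta\ell^{-1}\log n\rceil$, both bounds in \eqref{e:tail} are then at most $\Lambda n^{-\delta}$. As in \eqref{e:D}, $D_n\le Q(W_J)+o(1)\le5q\sigma^2\delta\ell^{-1}\log n$. For small $\delta$ this contradicts \eqref{e:c2}, which proves the lower bound.

\medskip\noindent\emph{The upper bound.}
We use degrees of freedom, following \citet{meyer}; \citet{jiang} gives a related bound on atoms by effective dimension for reweighted likelihoods. Condition on the covariates, and let $\Pi$ be the projection onto the compact convex set of attainable fits. If $\Pi(y)$ lies in the relative interior of a face of dimension $k$, it is a convex combination of $k+1$ extreme points. Each of these has a single term, so $\ms\le k+2$. Also $\Pi(y+v)=\Pi(y)+v$ for small $v$ parallel to the face. As $\Pi$ is Lipschitz and monotone, $\operatorname{div}\Pi\ge k$ almost everywhere. Gaussian integration by parts gives $\sigma^2(\E\ms-2)\le\E\langle U,\widehat g\rangle$.

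Let $J=\lceil N\rceil$, and let $U_J$ be the projection of $U$ onto $W_J$. Convexity gives $\|\widehat g\|^2\le\langle U,\widehat g\rangle$, so surely
\begin{align*}
\langle U,\widehat g\rangle&=\langle U_J,\widehat g\rangle+\langle U-U_J,\widehat g-\widehat g_J\rangle\\
&\le\tfrac12\|U_J\|^2+\tfrac12\langle U,\widehat g\rangle+C\sum_{j\ge J}e^{-j\ell}\Big|\sum_i(U-U_J)_iX_i\cos j\theta_i\Big| .
\end{align*}
The last term has mean at most $C\sqrt ne^{-J\ell}\le C$. Hence $\E\langle U,\widehat g\rangle\le\sigma^2qJ+C$, and the result follows.
\end{proof}

\end{document}
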